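\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}
\DeclareMathOperator{\var}{var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\allowdisplaybreaks[4]

\title{\bf Doubly Robust Inference in Staggered Difference-in-Differences with Time-Varying Covariates and Many Periods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under period-by-period conditional parallel trends, an average treatment effect on the treated (ATT) is a sum of terms that each involve their own nuisance functions. Deng and Kang (2026) proved that doubly robust estimators of this sum are asymptotically normal when the number of periods $T$ is fixed and the nuisance fits converge faster than $n^{-1/4}$. That rate is no longer sufficient once $T$ grows. We fit the working models sequentially across units and prove a finite-sample expansion whose constants do not depend on $T$, on individual group sizes, or on the serial dependence of the data. For H\"older nuisance functions, we find the necessary and sufficient condition under which any estimator has the normal limit of Deng and Kang, and our estimator has it whenever the condition holds. When the accumulated trend and the accumulated noise are comparable, the condition leaves $T$ unrestricted. With $p$ parameters per period, doubly robust inference extends to $T=\exp(cn/p)$, which is optimal up to the constant $c$.
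\end{abstract}

\section{Introduction}

In difference-in-differences (DiD) with staggered adoption, effects are defined for each adoption group and period and are then averaged \citep{callaway2021difference}. \citet{deng2026} allow the untreated trend of each period to depend on the covariates of that period. Their augmented inverse probability weighting (AIPW) and augmented inverse variance weighting (AIVW) estimators add one doubly robust term for every period of exposure. Their main theorem (their Theorem 3) gives a normal limit with an explicit influence function, provided that the nuisance fits lie in a Donsker class and converge at rate $o_p(n^{-1/4})$.

That theorem treats the number of periods $T$ as fixed. So do the efficiency theory of \citet{chen2025efficient} and the analyses of time-varying covariates by \citet{caetano2024} and \citet{caetano2026}. Long panels are covered by \citet{borusyak2024}, under a linear model for untreated outcomes. The restriction matters most for the period-by-period construction, because its second-order biases can add up linearly in $T$ while its standard deviation often grows only like $\sqrt T$. Section \ref{sec:acc} shows that the $n^{-1/4}$ condition is insufficient for every sequence $T\to\infty$, and that even root-$n$ fits are insufficient when $T$ is of order $n$. This is an incidental parameter problem \citep{neyman1948} in the time dimension.

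The product form of the bias cannot be improved from $L_2$ error rates alone \citep{jin2025}, but it can be improved by using the structure of the working models. \citet{newey2018} fit the two nuisance functions on separate subsamples. \citet{liu2017} use $U$-statistics of growing order and reach, for a single functional, the minimal smoothness identified by \citet{robins2009}. \citet{bonhomme2026} construct moment functions that are orthogonal to higher order. Our method is closest to that of \citet{newey2018}. A sum over many periods raises an additional difficulty: the error of period $k$ has mean zero only given the covariates of period $k$, so it may be correlated with weights fitted in any other period.

We obtain three results. (i) We replace least squares by one averaged pass of stochastic approximation over the units, in the same order in every period. The resulting AIPW and AIVW estimators have a finite-sample expansion for all $n$ and $T$, with no mixing, Markov, or strict exogeneity assumption. It yields Wald inference when either working model is correct in each period, and it recovers the limit in Theorem 3 of \citet{deng2026} when $T$ is fixed. (ii) For trends with H\"older smoothness $\alpha$ and weights with smoothness $\beta$ in $d$ covariates, we determine exactly when that limit is attainable. If trends and errors have constant size in each period and the errors are weakly dependent, the condition is
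\begin{equation}\label{eq:horizon}
T=o\big(n^{\min\{2\alpha/d,\;2(\alpha+\beta)/d-1\}}\big).
\end{equation}
If a fixed time span is sampled more and more often, there is no condition on $T$. (iii) For $p$-dimensional working models, the longest feasible panel has $\log T$ of order $n/p$. For fixed $T$, condition \eqref{eq:horizon} is the known threshold $\alpha+\beta>d/2$. What is new, to our knowledge, is the dependence on $T$.

Section \ref{sec2} describes the setting. Section \ref{sec3} gives the estimators, their properties, and the lower bounds. Section \ref{sec4} discusses what remains open. All proofs are in Supplementary Material A.

\section{Causal difference-in-differences in long panels}\label{sec2}

\subsection{Average treatment effects on the treated}

We observe $n$ independent copies of $O=(G,X_0,Y_0,\ldots,X_T,Y_T)$, where $G\in\{1,\ldots,T,\infty\}$ is the first period of an absorbing treatment. The number $T$, the law of $O$, and the target may all change with $n$. Let $Y_t(g)$ and $X_t(g)$ be the potential outcome and covariates under adoption in period $g$. Outcomes are square integrable, and $\Delta Y_t=Y_t-Y_{t-1}$. We write $\PP$ or $E$ for expectation, $\PP_n$ for the sample average, $\|\cdot\|_2$ for the $L_2$ norm, and $|\cdot|$ for the Euclidean norm.

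The group-period ATT is $\tau_{g,t}=E\{Y_t(g)-Y_t(\infty)\mid G=g\}$. For a set $\mathcal S$ of cells with $g\le t$, the target is
\[
\tau=\frac{\sum_{(g,t)\in\mathcal S}P(G=g)\tau_{g,t}}{\sum_{(g,t)\in\mathcal S}P(G=g)}.
\]
Group-period, groupwise, periodwise, dynamic, and overall ATTs all have this form. Let $h$ be the largest number of cells that one group has in $\mathcal S$, and define three variables with values in $[0,1]$:
\begin{gather*}
D=h^{-1}\#\{t:(G,t)\in\mathcal S\},\qquad C_k=I(G>k),\\
A_k=h^{-1}I(G\le k)\,\#\{t\ge k:(G,t)\in\mathcal S\}.
\end{gather*}
Sums and maxima over $k$ run over $1,\ldots,T$. Periods with $A_k\equiv0$ may be dropped.

\subsection{Identification}

The first two assumptions are those of \citet{deng2026}.

\begin{assumption}[No anticipation, covariate exogeneity, and consistency]\label{ass1}
$Y_t(g)=Y_t(\infty)$ for $t<g$, $X_t(g)=X_t$ for all $g$ and $t$, and $Y_t=Y_t(G)$.
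\end{assumption}

\begin{assumption}[Parallel trends]\label{ass2}
For each $k$, there is a function $\delta_k$ such that $E\{\Delta Y_k(\infty)\mid X_k,G\}=\delta_k(X_k)$.
\end{assumption}

They also bound the propensity score of every group below by a constant $\eta$, which forces $T<1/\eta$. We need only the following.

\begin{assumption}[Pooled positivity]\label{ass3}
For a constant $\eta\in(0,1)$, $E(D)\ge\eta$ and $P(G>k\mid X_k)\ge\eta$ for all $k$.
\end{assumption}

For an aggregated target, each adoption group may therefore be arbitrarily small. Let $\xi_k=\Delta Y_k-\delta_k(X_k)$, so that $E(C_k\xi_k\mid G,X_k)=0$. In group $g\le t$, the effect $Y_t(g)-Y_t(\infty)$ equals $\sum_{k=g}^t\{\Delta Y_k-\Delta Y_k(\infty)\}$. Taking expectations and summing over $\mathcal S$ gives the identification formula of \citet{deng2026} in the form
\[
\tau=\theta/E(D),\qquad \theta=\sum_kE(A_k\xi_k).
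\]

Choose functions $\omega_k(G,X_k)\in[\eta,1]$ and put
\[
W_k=C_k\omega_k,\qquad r_k(X_k)=\frac{E(A_k\mid X_k)}{E(W_k\mid X_k)},\qquad U_k=A_k-W_kr_k(X_k).
\]
Then $0\le r_k\le\eta^{-2}$ and $E(U_k\mid X_k)=0$. Define
\begin{equation}\label{eq:if}
\phi=\sum_kU_k\xi_k,\qquad \varphi=(\phi-D\tau)/E(D).
\end{equation}
This is the influence function in Theorem 3 of \citet{deng2026}. AIPW corresponds to $\omega_k=1$, and AIVW to $\omega_k$ proportional to $1/\var(\Delta Y_k\mid G,X_k)$.

\subsection{Accumulation of noise and bias over periods}\label{sec:acc}

Serial dependence enters our bounds through one number, assumed finite:
\begin{equation}\label{eq:sigma}
\sigma=\sup\Big\{\Big\|\sum_kC_kf_k(G,X_k)\xi_k\Big\|_2:\ \max_kE(C_kf_k^2)\le1\Big\}.
\end{equation}
It is the largest standard deviation of a weighted sum of one unit's untreated errors. The estimator does not use $\sigma$.

If the conditional variances of the untreated changes are at most $\varsigma^2$, then $\sigma\le\varsigma T$ under any dependence. Suppose instead that, given $G$ and the whole covariate path, the untreated errors have mean zero and a covariance matrix with eigenvalues at most $\varsigma^2$. Then $\sigma\le\varsigma\sqrt T$. This covers errors of bounded variance that are independent in levels or in increments.

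The rate condition of \citet{deng2026} does not extend to growing $T$. Suppose that $\PP\varphi^2$ has order $T$, and take the fits $\delta_k+\epsilon$ and $r_k+\epsilon$ in every period. The doubly robust estimator of $\theta$ then has bias $\epsilon^2\sum_kE(W_k)\ge\eta^2T\epsilon^2$. With $\epsilon=(nT)^{-1/4}$, this is of the order $\sqrt{T/n}$ of the standard error. Yet $\epsilon=o(n^{-1/4})$ whenever $T\to\infty$, and $\epsilon\le n^{-1/2}$ when $T\ge n$.

\section{Estimation}\label{sec3}

\subsection{Proposed estimators}\label{sec:est}

In period $k$, we use the working models
\[
\delta_k^0+\lambda^\top\psi_k\quad\text{for }\delta_k,\qquad\qquad r_k^0+\gamma^\top\psi_k\quad\text{for }r_k.
\]
Here $\psi_k(X_k)$ is a vector of features. The offsets $\delta_k^0$ and $r_k^0$ are given square-integrable functions and may be zero. No coefficients are shared across periods.

\begin{assumption}[Working models]\label{ass4}
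For some $p\in[1,n]$ and all $k$, $|\psi_k|^2\le p$, $|r_k^0|\le\eta^{-2}$, and the eigenvalues of $\Sigma_k=E(W_k\psi_k\psi_k^\top)$ lie in $[\eta,1/\eta]$.
\end{assumption}

For the usual bases, $p$ is proportional to the number of features. Take $n=6m$, discarding at most five units, and split the units into three folds of size $2m$. Number the units within each fold, using the same order in all periods. Starting from $\lambda_{0k}=\gamma_{0k}=0$, run
\begin{align}
\lambda_{ik}&=\lambda_{i-1,k}+p^{-1}\psi_{ik}W_{ik}\{\Delta Y_{ik}-\delta_k^0(X_{ik})-\psi_{ik}^\top\lambda_{i-1,k}\},\label{eq:rec1}\\
\gamma_{ik}&=\gamma_{i-1,k}+p^{-1}\psi_{ik}\big[A_{ik}-W_{ik}\{r_k^0(X_{ik})+\psi_{ik}^\top\gamma_{i-1,k}\}\big]\label{eq:rec2}
\end{align}
on the first and second fold, respectively, where $\psi_{ik}=\psi_k(X_{ik})$. Let $\widehat\lambda_k$ and $\widehat\gamma_k$ be the averages of the last $m$ iterates, and let $\widehat\delta_k$ and $\widehat r_k$ be the corresponding fitted functions. For each unit in the third fold, compute
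\[
\widehat\phi=\sum_k\{A_k-W_k\widehat r_k(X_k)\}\{\Delta Y_k-\widehat\delta_k(X_k)\}.
\]
Rotate the folds so that every unit receives a value of $\widehat\phi$. The estimator and its standard error $\widehat s/\sqrt n$ are given by
\[
\widehat\tau=\frac{\PP_n\widehat\phi}{\PP_nD},\qquad \widehat s^{\,2}=\frac{\PP_n(\widehat\phi-D\widehat\tau)^2}{(\PP_nD)^2}.
\]
The computation takes $O(nTp)$ operations and inverts no matrix.

The recursions are averaged stochastic approximation \citep{polyak1992,bach2013}, and it is known that averaging only the later iterates makes the effect of the starting value exponentially small \citep{jain2018}. We also use the fact that the coefficient of unit $i$'s outcome in $\widehat\lambda_k$ depends only on units $j\ge i$. \citet{deshpande2018} use sequentially constructed weights for a related purpose in adaptive linear regression.

\subsection{Asymptotic properties of the proposed estimators}

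Let $\bar\delta_k$ and $\bar r_k$ be the members of the working models closest to $\delta_k$ and $r_k$ in the norm $\|f\|_{(k)}=\{E(W_kf^2)\}^{1/2}$. Put
\begin{gather*}
e_k=\delta_k-\bar\delta_k,\qquad \rho_k=r_k-\bar r_k,\qquad a_k=\|e_k\|_{(k)},\qquad b_k=\|\rho_k\|_{(k)},\\
M=\sum_k\|\delta_k-\delta_k^0\|_{(k)}.
\end{gather*}
Thus $a_k$ and $b_k$ are approximation errors, which vanish under correct specification, and $M$ is the accumulated size of the trends. The influence function under possible misspecification is
\[
\bar\varphi=(\bar\phi-D\tau)/E(D),\qquad \bar\phi=\phi+\sum_k(W_k\rho_k\xi_k+U_ke_k).
\]
It has mean zero. Here and below, $K$ denotes a constant that depends only on $\eta$, unless stated otherwise. By \eqref{eq:sigma} and the triangle inequality,
\begin{equation}\label{eq:close}
\|\bar\varphi-\varphi\|_2\le K\Big(\sigma\max_kb_k+\sum_ka_k\Big).
\end{equation}

\begin{theorem}\label{thm1}
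Under Assumptions \ref{ass1}--\ref{ass4}, for every $n$ and $T$,
\begin{gather}
|E\PP_n\widehat\phi-\theta|\le\sum_ka_kb_k+KMe^{-\eta n/(12p)},\label{eq:bias}\\
E|\PP_n(\widehat\phi-\bar\phi)|+E\big[\{n^{-1}\PP_n(\widehat\phi-\bar\phi)^2\}^{1/2}\big]\le KR_n,\label{eq:exp}
\end{gather}
where
\[
R_n=\sum_ka_kb_k+\frac{\sqrt p}{n}\Big(\sigma+\sum_ka_k\Big)+Me^{-\eta n/(12p)}.
\]
\end{theorem}

If one of the two working models is correct in each period, the bias in \eqref{eq:bias} is exponentially small. The correct model may change from period to period in an unknown way. The outcome noise in all $T$ regressions together contributes $\sigma\sqrt p/n$, which is negligible relative to $\sigma/\sqrt n$ as soon as $p=o(n)$.

\begin{theorem}\label{thm2}
Consider any sequence of laws, targets, and values of $T$ and $p$ satisfying Assumptions \ref{ass1}--\ref{ass4} with a fixed $\eta$. Suppose that $s_n^2=\PP\bar\varphi^2>0$, that $\bar\varphi^2/s_n^2$ is uniformly integrable, and that $R_n=o(s_n/\sqrt n)$. Then
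\[
\widehat\tau-\tau=\PP_n\bar\varphi+o_p(s_n/\sqrt n),\qquad \widehat s/s_n\xrightarrow{p}1,\qquad \sqrt n(\widehat\tau-\tau)/\widehat s\xrightarrow{d}N(0,1).
\]
\end{theorem}

The plug-in standard error remains valid under misspecification. The correction term in Theorem 4 of \citet{deng2026} is absent because both working models use the same features and the same inner product, as in bias-reduced estimation \citep{vermeulen2015}.

\begin{remark}[Fixed $T$]
Let $T$ and the law be fixed. Add a fourth fold to the rotation, fit $\delta_k^0$, $r_k^0$, and $\omega_k$ on it by any method that respects the bounds above, and take $\psi_k=1$. Assumption \ref{ass4} then holds with $p=1$ after decreasing $\eta$. Suppose that the fitted $\omega_k$ converges in $L_2$ to a fixed limit, and that the $L_2$ errors of $\delta_k^0$ and $r_k^0$ are $o_p(1)$ with product $o_p(n^{-1/2})$, where $r_k$ is computed with the fitted $\omega_k$. The proof of \eqref{eq:exp} treats each evaluation fold separately, so it applies given the fourth fold, with $R_n=o_p(n^{-1/2})$. Given that fold, $\bar\phi$ has mean $\theta$, and its $L_2$ distance from the limiting $\phi$ is $o_p(1)$. Hence $\sqrt n(\widehat\tau-\tau)\xrightarrow{d}N(0,\PP\varphi^2)$. The error of a clipped plug-in $r_k^0$ is at most a constant times that of the propensity scores, so this covers the rate conditions in Theorem 3 of \citet{deng2026}.
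\end{remark}

\begin{remark}[The role of the common order]
Bounds in terms of $\sigma/\sqrt n$ fail for general weights computed from the period-$k$ covariates of the whole sample. Consider $n$ untreated units and $T\ge n$. Let $S$ be a random sign, let $B_k$ be independent Bernoulli$(1-1/n)$ variables, and set $X_k=SB_k$ and $\xi_k=S(1-B_k)$. Then $E(\xi_k\mid X_k)=0$ and $\sigma^2\le2T^2/n$. The weights $w_{ik}=\sqrt n\,I(X_{ik}=0)\prod_{j\ne i}X_{jk}$ have mean square at most one. Every nonzero product $w_{ik}\xi_{ik}$ equals $\sqrt n\prod_jS_j$, so
\[
E\Big|\frac1n\sum_{i,k}w_{ik}\xi_{ik}\Big|=\frac{T}{\sqrt n}\Big(1-\frac1n\Big)^{n-1}\ge\frac\sigma4.
\]
Averaging over units gains nothing here. With sequential fitting in a common order, the contributions of different units are uncorrelated.
\end{remark}

\subsection{The longest horizon for smooth nuisance functions}\label{sec:holder}

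Fix $d\ge1$, $\alpha,\beta>0$, and $\eta\le1/10$. Let $T=T_n$ and the positive numbers $M_n$ and $\sigma_n$ be arbitrary. Let $\mathcal P_n$ be the set of laws that satisfy Assumptions \ref{ass1}--\ref{ass3} and the following conditions.
\begin{enumerate}
\item[(H1)] Each $X_k$ has a density on $[0,1]^d$ with values in $[\eta,1/\eta]$.
\item[(H2)] The H\"older norms satisfy $\sum_k\|\delta_k\|_{C^\alpha}\le M_n$ and $\max_k\|r_k\|_{C^\beta}\le1/\eta$.
\item[(H3)] $\sigma\le\sigma_n$, $\PP\varphi^2\ge\eta\sigma_n^2$, and $\PP\varphi^4\le(\PP\varphi^2)^2/\eta$.
\end{enumerate}
We say that an estimator $\widetilde\tau$ \emph{has the oracle limit} if
\begin{equation}\label{eq:oracle}
\sqrt n(\widetilde\tau-\tau)/(\PP\varphi^2)^{1/2}\xrightarrow{d}N(0,1)
\end{equation}
along every sequence $P_n\in\mathcal P_n$. This is the conclusion of Theorem 3 of \citet{deng2026}, required uniformly over the class.

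We use zero offsets and piecewise polynomial features of a fixed degree at least $\max(\alpha,\beta)$. Level $j$ is the space of such functions on the dyadic cubes of side $2^{-j}$. Let $\psi_k$ be a Lebesgue-orthonormal basis of level $J$, ordered so that each level $j\le J$ is spanned by an initial segment. The squared length of that segment is at most $p^{(j)}=c_02^{jd}$, where $c_0\ge1$ depends only on $d$ and the degree. Put $p=p^{(J)}$.

To avoid losing a logarithmic factor, we start the recursions at coarse levels. For $j=0,\ldots,J-1$ in turn, run $\lceil mp^{(j)}/(4p)\rceil$ steps of \eqref{eq:rec1}--\eqref{eq:rec2} with the features outside level $j$ set to zero and with $p^{(j)}$ in place of $p$. All remaining steps use level $J$, and the last $m$ iterates are averaged as before.

\begin{theorem}\label{thm3}
Let
\[
\Lambda_n=\frac{M_n}{\sigma_n}\,n^{-\alpha/d}\max\big(1,\,n^{1/2-\beta/d}\big).
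\]
\begin{enumerate}
\item[(i)] Suppose $\Lambda_n\to0$, and choose $J$ so that $p\to\infty$, $p/n\to0$, and $\Lambda_n(n/p)^{(\alpha+\beta)/d}\to0$. Then, for any target $\mathcal S$ and any $\omega_k$, $\widehat\tau$ has the oracle limit and $\widehat s^{\,2}/\PP\varphi^2\xrightarrow{p}1$.
\end{enumerate}
Conversely, let $\tau=\tau_{1,T}$ and $\omega_k=1$.
\begin{enumerate}
\item[(ii)] If $\Lambda_n\not\to0$, no estimator has the oracle limit.
\item[(iii)] If $\Lambda_n$ is unbounded, no estimator makes the left side of \eqref{eq:oracle} $O_p(1)$ along every sequence $P_n\in\mathcal P_n$.
\end{enumerate}
\end{theorem}

Two cases show what the condition means. First, suppose that periods of equal length are added and the errors are weakly dependent, so that $M_n\asymp T$ and $\sigma_n\asymp\sqrt T$. Then $\Lambda_n\to0$ is condition \eqref{eq:horizon}. In comparison, summing the usual product bound for rate-optimal fits over periods requires
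\[
T=o\big(n^{2\alpha/(2\alpha+d)+2\beta/(2\beta+d)-1}\big),
\]
which is below $n$ for every degree of smoothness. For $\alpha=\beta=d$, the horizon increases from $o(n^{1/3})$ to $o(n^2)$, and it cannot be increased further. Condition \eqref{eq:horizon} is also asymmetric in the two nuisance functions. The proof shows that $T=o(n^{2\alpha/d})$ is needed even if the propensity score is known and the treatment effect is constant across units.

Second, suppose that a fixed time span is divided into $T$ periods, with trends of order $1/T$ and weakly dependent errors of variance of order $1/T$. Then $M_n\asymp\sigma_n\asymp1$, and the condition is $\alpha+\beta>d/2$ for every sequence $T_n$. When $T$ is much larger than $n$, each trend is smaller than the sampling error of its own period, yet the ATT can be estimated as precisely as with known nuisance functions in \eqref{eq:if}.

\subsection{The longest horizon for parametric working models}

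Without approximation error the horizon is exponential. We return to the estimator of Section \ref{sec:est}.

\begin{theorem}\label{thm4}
Let Assumptions \ref{ass1}--\ref{ass4} hold with a fixed $\eta\le1/10$.
\begin{enumerate}
\item[(i)] Suppose that $a_kb_k=0$ for every $k$, that $\sigma+\sum_ka_k+M/T=O(s_n)$ with $s_n>0$, and that $\bar\varphi^2/s_n^2$ is uniformly integrable. If $p\log(nT)\le\eta n/12$, the conclusions of Theorem \ref{thm2} hold.
\item[(ii)] There is a numerical constant $K_1$ with the following property. Let $p\in[2,n]$ be an integer and let $\log T\ge K_1(n/p+\log n)$. Then there are features and a class $\mathcal Q_n$ of laws with $a_k=b_k=0$ for all $k$, $M\le T$, $\sigma\le\sqrt T$, $s_n\asymp\sqrt T$, and $\PP\varphi^4=O(T^2)$, such that, for $\tau=\tau_{1,T}$,
\[
\liminf_{n\to\infty}\ \inf_{\widetilde\tau}\ \sup_{P\in\mathcal Q_n}P\big(|\widetilde\tau-\tau|\ge T^{3/4}/2\big)\ge1/2.
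\]
\end{enumerate}
\end{theorem}

The error $T^{3/4}$ in (ii) is much larger than the standard error $\sqrt{T/n}$. Hence, for $p=o(n/\log n)$, the longest feasible panel has $\log T\asymp n/p$. The lower bound uses the time variation of the covariates. In a long enough panel, there are many periods in which some covariate value occurs among treated units but not among controls.

\section{Discussion}\label{sec4}

The normal limit of \citet{deng2026}, with the same influence function, extends to panels much longer than their cross section if the working models are fitted sequentially. For smooth nuisance functions, what governs feasibility is the ratio $M_n/\sigma_n$ of accumulated trend to accumulated noise, and Theorem \ref{thm3} gives the exact threshold for this ratio.

Several questions remain. We make no efficiency claim beyond the cases in which $\varphi$ is already known to be efficient. Condition (H3) and the condition on $s_n$ in Theorem \ref{thm4} exclude strong cancellation across periods, as occurs when the errors telescope and the weights are constant over time. Theorems \ref{thm1} and \ref{thm2} still apply there, but may not give the longest horizon. The first lower-bound construction for Theorem \ref{thm3} uses persistent covariates, so a longer horizon may be possible if the covariates are assumed to mix. We do not determine the minimax rate beyond the threshold or the best constant in the exponent of Theorem \ref{thm4}, and we have not studied the estimator by simulation.

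\appendix
\section{Supplementary Material: proofs}

We write $x\lesssim y$ for $x\le Ky$. In the proof of Theorem \ref{thm3}, constants may also depend on $d$, $\alpha$, $\beta$, and the polynomial degree. They never depend on $n$ or $T$.

\subsection{Three lemmas}

The first lemma allows random weights in \eqref{eq:sigma}, with the maximum over periods kept outside the expectation. This avoids any factor of $\log T$. It is a version of the little Grothendieck inequality, proved by the classical Gaussian truncation argument \citep[see][]{pisier2012}.

\begin{lemma}\label{lem1}
If the functions $f_k$ are random and independent of $O$, then
\[
E\Big\{\sum_kC_kf_k(G,X_k)\xi_k\Big\}^2\le48\,\sigma^2\max_kE(C_kf_k^2).
\]
\end{lemma}

\begin{proof}
Let $\mathcal H_k$ be the Hilbert space of functions of $(G,X_k)$ with squared norm $E(C_kf^2)$. Let $u$ map $f\in\bigoplus_k\mathcal H_k$ to $\sum_kC_kf_k\xi_k$. By definition, $\|uf\|_2\le\sigma\max_k\|f_k\|$. Let $B$ be the least constant such that $E\|uf\|_2^2\le B^2\max_kE\|f_k\|^2$ for all random $f$. Then $B\le\sigma\sqrt T<\infty$.

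Take $f$ with $\max_kE\|f_k\|^2\le1$, and let $g$ be a centered Gaussian element with the same second-moment operator. Then $E\|ug\|_2^2=E\|uf\|_2^2$ and $E\|g_k\|^4\le3$. Split each $g_k$ according to whether $\|g_k\|\le t$. The first part has norm at most $t$, and the second has mean squared norm at most $3/t^2$. Hence $B\le t\sigma+B\sqrt3/t$. Taking $t=2\sqrt3$ gives $B\le4\sqrt3\,\sigma$.
\end{proof}

We treat both versions of the recursion together. At step $i$, let $\Pi_i$ be the projection onto the active coordinates, let $\psi_{ik}=\Pi_i\psi_k(X_{ik})$, and let $1/p_i$ be the step size, so that $|\psi_{ik}|^2\le p_i$. In Section \ref{sec:est}, $\Pi_i=I$ and $p_i=p$. Within one fold, put $Q_{ik}=\Pi_i-p_i^{-1}W_{ik}\psi_{ik}\psi_{ik}^\top$. For $0\le i\le2m$, define
\[
L_{ik}=\frac1m\sum_{j=\max(i,m+1)}^{2m}Q_{jk}\cdots Q_{i+1,k},\qquad
\Gamma_i=\frac1m\sum_{j=\max(i,m+1)}^{2m}\exp\Big(-\frac\eta2\sum_{l=i+1}^j\frac1{p_l}\Big),
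\]
where an empty product is the identity. The matrix $L_{ik}$ depends only on units $j>i$. For scalars $z_{ik}$ that are functions of unit $i$, let
\[
\mathcal L_k(z)=\sum_{i=1}^{2m}p_i^{-1}L_{ik}\psi_{ik}z_{ik},\qquad \Gamma^2=\sum_{i=1}^{2m}(\Gamma_i/p_i)^2.
\]

\begin{lemma}\label{lem2}
Let $v$ be a fixed vector.
\begin{enumerate}
\item[(a)] $E|L_{ik}v|^2\le\Gamma_i^2|v|^2$ and $E|L_{ik}^\top v|^2\le\Gamma_i^2|v|^2$.
\item[(b)] If $E(\psi_{ik}z_{ik})=0$ for all $i$, then $E\mathcal L_k(z)=0$ and $E|\mathcal L_k(z)|^2\le\sum_i\Gamma_i^2E(z_{ik}^2)/p_i$.
\item[(c)] $E\{v^\top\mathcal L_k(U)\}^2\lesssim\Gamma^2|v|^2$.
\item[(d)] If $(v_1,\ldots,v_T)$ is random and independent of the fold, then
\[
E\Big\{\sum_kv_k^\top\mathcal L_k(W\xi)\Big\}^2\lesssim\Gamma^2\sigma^2\max_kE|v_k|^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Since $0\preceq Q_{ik}\preceq\Pi_i$, we have
\[
EQ_{ik}^2\preceq EQ_{ik}=\Pi_i-\Pi_i\Sigma_k\Pi_i/p_i\preceq e^{-\eta/p_i}I.
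\]
The matrices $Q_{ik}$ are independent over $i$. Applying this bound to one factor at a time, in either order, and then using the triangle inequality gives (a).

In (b)--(d), the summand for unit $i$ depends only on units $j\ge i$ and on the $v_k$. It has mean zero given the $v_k$ and the units $j>i$. In (d), this holds after summing over $k$, because the order is the same in all periods. The summands are therefore orthogonal.

Part (b) now follows from (a) and $|\psi_{ik}|^2\le p_i$. For (c), note that $U_k$ is bounded and $E(\psi_k\psi_k^\top)\preceq\eta^{-2}\Sigma_k$. So the $i$th summand has second moment at most $Kp_i^{-2}E|L_{ik}^\top v|^2$. For (d), apply Lemma \ref{lem1} to unit $i$ with $f_k=p_i^{-1}\omega_kv_k^\top L_{ik}\Pi_i\psi_k$. These functions are independent of unit $i$, and (a) gives $E(C_kf_k^2)\le\eta^{-1}(\Gamma_i/p_i)^2E|v_k|^2$.
\end{proof}

Let $\bar\lambda_k$ and $\bar\gamma_k$ be the coefficients of $\bar\delta_k$ and $\bar r_k$. The normal equations are
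\begin{equation}\label{eq:normal}
E(W_k\psi_ke_k)=E(W_k\psi_k\rho_k)=0.
\end{equation}
Let $N_k=\mathcal L_k(W\xi)$ on the first fold and $N_k'=\mathcal L_k(U)$ on the second. Define $S_k$ and $S_k'$ by
\[
\widehat\lambda_k-\bar\lambda_k=S_k+N_k,\qquad \widehat\gamma_k-\bar\gamma_k=S_k'+N_k'.
\]

\begin{lemma}\label{lem3}
Suppose that $\Gamma^2\lesssim1/n$, $E|S_k|^2\lesssim\tilde a_k^2$, and $E|S_k'|^2\lesssim\tilde b_k^2\lesssim1$. Then \eqref{eq:exp} holds with $R_n$ replaced by
\[
\widetilde R_n=\sum_k(a_k+\tilde a_k)(b_k+\tilde b_k)+\frac{\sum_k\tilde a_k+\sigma\max_k\tilde b_k}{\sqrt n}+\frac{\sqrt p}{n}\Big(\sigma+\sum_ka_k\Big).
\]
\end{lemma}

\begin{proof}
It suffices to treat one evaluation fold. Let $\PP_\circ$ be the average over that fold, and let $E_\circ$ be expectation given the two fitting folds. Put $\tilde e_k=e_k-\psi_k^\top S_k$ and $\tilde\rho_k=\rho_k-\psi_k^\top S_k'$. Then
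\[
\Delta Y_k-\widehat\delta_k=\xi_k+\tilde e_k-\psi_k^\top N_k,\qquad
A_k-W_k\widehat r_k=U_k+W_k\tilde\rho_k-W_k\psi_k^\top N_k'.
\]
Multiplying out gives $\widehat\phi-\bar\phi=Z_1-Z_2-Z_3-Z_4-Z_5$, where
\begin{gather*}
Z_1=\sum_kW_k\tilde\rho_k\tilde e_k,\qquad Z_2=\sum_kW_k\psi_k^\top(S_k'+N_k')\xi_k,\qquad Z_3=\sum_kU_k\psi_k^\top S_k,\\
Z_4=\sum_kW_k(\psi_k^\top N_k')\tilde e_k,\qquad Z_5=\sum_k(A_k-W_k\widehat r_k)\psi_k^\top N_k.
\end{gather*}
By the Cauchy--Schwarz inequality, $E|Z_1|\lesssim\sum_k(a_k+\tilde a_k)(b_k+\tilde b_k)$. This bounds both contributions of $Z_1$, because $(n^{-1}\PP_\circ Z_1^2)^{1/2}\le\PP_\circ|Z_1|$. For each other term $Z$, both contributions are bounded by a constant times $\|E_\circ Z\|_2+\|Z\|_2/\sqrt n$.

The dimension of $\psi_k$ is at most $p/\eta$, since $\operatorname{tr}\Sigma_k\le p$. Lemma \ref{lem2}(c) therefore gives
\[
\max_kE|S_k'+N_k'|^2\lesssim q^2,\qquad q=\max_k\tilde b_k+\sqrt{p/n}\lesssim1.
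\]

\emph{The terms $Z_2$ and $Z_3$.} Both have $E_\circ Z=0$. Lemma \ref{lem1} gives $\|Z_2\|_2\lesssim\sigma q$, and the triangle inequality gives $\|Z_3\|_2\lesssim\sum_k\tilde a_k$.

\emph{The term $Z_4$.} By \eqref{eq:normal}, $E_\circ Z_4=-\sum_kS_k^\top\Sigma_kN_k'$. The vector $N_k'$ is independent of $S_k$ and of the evaluation unit. Applying Lemma \ref{lem2}(c) conditionally, with $v=\Sigma_kS_k$ and with $v=W_k\tilde e_k\psi_k$, gives
\[
\|E_\circ Z_4\|_2\lesssim n^{-1/2}\sum_k\tilde a_k,\qquad \|Z_4\|_2\lesssim\sqrt{p/n}\sum_k(a_k+\tilde a_k).
\]

\emph{The term $Z_5$.} By \eqref{eq:normal}, $E_\circ Z_5=-\sum_k(S_k'+N_k')^\top\Sigma_kN_k$, so Lemma \ref{lem2}(d) gives $\|E_\circ Z_5\|_2\lesssim\sigma q/\sqrt n$. The vectors $v_k=(A_k-W_k\widehat r_k)\psi_k$ are also independent of the first fold. They satisfy $E|v_k|^2\lesssim p(1+b_k^2+q^2)\lesssim p$, because $b_k\le\|r_k-r_k^0\|_{(k)}\lesssim1$. Hence $\|Z_5\|_2\lesssim\sigma\sqrt{p/n}$.

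Adding these bounds proves the lemma.
\end{proof}

\subsection{Proofs of Theorems \ref{thm1} and \ref{thm2}}

\begin{proof}[Proof of Theorem \ref{thm1}]
With $p_i=p$, we have $\Gamma_0\le\epsilon:=e^{-\eta n/(12p)}$. Summing a geometric series gives $\Gamma_i\lesssim p/n$ for all $i$, so $\Gamma^2\lesssim1/n$. The recursions can be written as
\begin{align*}
\lambda_{ik}-\bar\lambda_k&=Q_{ik}(\lambda_{i-1,k}-\bar\lambda_k)+p^{-1}\psi_{ik}W_{ik}(\xi_{ik}+e_{ik}),\\
\gamma_{ik}-\bar\gamma_k&=Q_{ik}(\gamma_{i-1,k}-\bar\gamma_k)+p^{-1}\psi_{ik}(U_{ik}+W_{ik}\rho_{ik}).
\end{align*}
Iterating and averaging gives, on the respective folds,
\[
S_k=-L_{0k}\bar\lambda_k+\mathcal L_k(We),\qquad S_k'=-L_{0k}\bar\gamma_k+\mathcal L_k(W\rho).
\]
Let $\mu_k=\|\delta_k-\delta_k^0\|_{(k)}$. Then $|\bar\lambda_k|\lesssim\mu_k$ and $|\bar\gamma_k|\lesssim1$. By Lemma \ref{lem2}(a),(b) and \eqref{eq:normal}, Lemma \ref{lem3} applies with
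\[
\tilde a_k=\epsilon\mu_k+a_k\sqrt{p/n},\qquad \tilde b_k=\epsilon+b_k\sqrt{p/n}.
\]
Since $a_k\le\mu_k$, $b_k\lesssim1$, and $\epsilon\lesssim\sqrt{p/n}\le1$, we get $\widetilde R_n\lesssim R_n$. This proves \eqref{eq:exp}.

For \eqref{eq:bias}, the independence of the two fitting folds and \eqref{eq:normal} give
\[
E\widehat\phi-\theta=\sum_kE\{W_k(r_k-\widehat r_k)(\delta_k-\widehat\delta_k)\}
=\sum_k\big\{E(W_k\rho_ke_k)+(ES_k')^\top\Sigma_kES_k\big\}.
\]
Here $|ES_k|\lesssim\epsilon\mu_k$ and $|ES_k'|\lesssim\epsilon$, by Lemma \ref{lem2}(a),(b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
We have $\PP_nD/E(D)\xrightarrow{p}1$ and, when $\PP_nD>0$,
\[
(\PP_nD)(\widehat\tau-\tau)=E(D)\PP_n\bar\varphi+\PP_n(\widehat\phi-\bar\phi).
\]
With \eqref{eq:exp}, this gives the expansion. Uniform integrability gives the Lindeberg condition and $\PP_n\bar\varphi^2/s_n^2\xrightarrow{p}1$. Finally,
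\[
\widehat\phi-D\widehat\tau-E(D)\bar\varphi=(\widehat\phi-\bar\phi)-D(\widehat\tau-\tau)
\]
has empirical $L_2$ norm $o_p(s_n)$ by \eqref{eq:exp}. Hence $\widehat s/s_n\xrightarrow{p}1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm3}(i)}

By (H1), the eigenvalues of $\Sigma_k$ lie in $[\eta^3,1/\eta]$, so Assumption \ref{ass4} holds after decreasing $\eta$. Put $B=m/(4p)\to\infty$ and $\kappa=e^{-\eta B/2}$. We take $n$ large enough that $B\ge1$ and $2^{d+\alpha+\beta}\kappa\le1/2$.

Level $j<J$ uses at most $2Bp^{(j)}$ steps, so these levels together use at most $2Bp=m/2$ steps. Thus every level, including $J$, contributes at least $B$ to $\sum_{l\le m}1/p_l$. Let $i_j$ be the number of steps before level $j$. It follows that
\[
\Gamma_{i_j}\le\kappa^{J-j+1},\qquad \Gamma_i\le\kappa^{J-j}\ \text{ at level }j<J,\qquad \Gamma_i\lesssim p/n\ \text{ at level }J.
\]
Consequently,
\[
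\Gamma^2\lesssim\frac1n+\frac Bp\sum_{j<J}(2^d\kappa^2)^{J-j}\lesssim\frac{1+B^2\kappa^2}{n}\lesssim\frac1n.
\]

Let $\mu_k=\|\delta_k\|_{C^\alpha}$. Let $\bar\lambda_k^{(j)}$ and $e_k^{(j)}$ be the coefficient vector and residual of the best approximation to $\delta_k$ at level $j$, with $\bar\lambda_k^{(-1)}=0$. Piecewise Taylor approximation gives $\|e_k^{(j)}\|_{(k)}\lesssim\mu_k2^{-j\alpha}$, and hence $|\bar\lambda_k^{(j)}-\bar\lambda_k^{(j-1)}|\lesssim\mu_k2^{-j\alpha}$. Center the recursion at $\bar\lambda_k^{(j)}$ during level $j$ and iterate as in the proof of Theorem \ref{thm1}. This gives
\[
S_k=-\sum_{j=0}^JL_{i_j,k}\big(\bar\lambda_k^{(j)}-\bar\lambda_k^{(j-1)}\big)+\mathcal L_k(z),
\]
where $z_{ik}=W_{ik}e_k^{(j)}(X_{ik})$ for steps $i$ at level $j$. The normal equations of that level give $E(\psi_{ik}z_{ik})=0$.

By Lemma \ref{lem2}(a), the first sum has $L_2$ norm at most $K\mu_k\sum_j\kappa^{J-j+1}2^{-j\alpha}\lesssim\mu_k2^{-J\alpha}$. By Lemma \ref{lem2}(b),
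\[
E|\mathcal L_k(z)|^2\lesssim\mu_k^2\Big\{\frac pn4^{-J\alpha}+B\sum_{j<J}\kappa^{2(J-j)}4^{-j\alpha}\Big\}\lesssim\mu_k^24^{-J\alpha}.
\]
The same calculation with $r_k$ and $\beta$ gives $E|S_k'|^2\lesssim4^{-J\beta}$. So Lemma \ref{lem3} applies with $\tilde a_k=\mu_kp^{-\alpha/d}$ and $\tilde b_k=p^{-\beta/d}$, which also bound $a_k$ and $b_k$ up to constants. Together with \eqref{eq:close},
\[
\frac{\sqrt n\widetilde R_n+\|\bar\varphi-\varphi\|_2}{\sigma_n}\lesssim\Lambda_n(n/p)^{(\alpha+\beta)/d}+p^{-\beta/d}+\sqrt{p/n}\to0.
\]
By (H3), $s_n^2/\PP\varphi^2\to1$ and $\bar\varphi^2/s_n^2$ is uniformly integrable. The proof of Theorem \ref{thm2} now applies with $\widetilde R_n$ in place of $R_n$. \qed

\subsection{Proof of Theorem \ref{thm3}(ii) and (iii)}

For laws $F$ and $F'$, let $H^2=\int(\sqrt{dF}-\sqrt{dF'})^2$, and call $1-H^2/2$ their affinity. We use the following standard facts. Total variation is at most $H$. The quantity $H^2$ is subadditive over products. The affinity is multiplicative over products and cannot decrease on passing to a statistic. On the real line, it is upper semicontinuous under weak convergence. Finally, $V=\int(dF-dF')^2/(dF+dF')$ satisfies $H^2\le V\le2H^2$.

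A limit that holds along every sequence in $\mathcal P_n$ holds uniformly, and therefore also under mixtures over $\mathcal P_n$. In both constructions below, $G$ equals $1$ or $\infty$ with probability $1/2$ each, $X_k=X$ for all $k$, $Y_0=0$, and
\[
\Delta Y_k(\infty)=f(X)/T+\sigma_n\varepsilon_k/\sqrt T,
\]
with independent standard normal $\varepsilon_k$. Then $\sigma=\sigma_n$, and the trend condition in (H2) is $\|f\|_{C^\alpha}\le M_n$. Write
\[
x_n=M_nn^{-\alpha/d}/\sigma_n,\qquad y_n=x_nn^{1/2-\beta/d},
\]
so that $\Lambda_n=\max(x_n,y_n)$. After passing to a subsequence, it suffices for (ii) to treat the case $x_n\ge c>0$ and the case $x_n\to0$, $y_n\ge c>0$. For (iii), it suffices to treat the case $x_n\to\infty$ and the case $x_n=O(1)$, $y_n\to\infty$.

\paragraph{First construction: known weights and a constant effect.}
Let $X$ be uniform in both groups, and set $\Delta Y_k(1)=\Delta Y_k(\infty)+\tau/T$. Then $r_k=1$ and $\varphi\sim N(0,4\sigma_n^2)$.

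For an integer $\ell$, take a smooth nonnegative partition of unity $\chi_j(x)=\chi(\ell x-j)$, $j\in\mathbb Z^d$, with $\chi$ supported in $[-1,1]^d$. Put
\[
f=-\tau/2+a\sum_ju_j\chi_j,\qquad a=M_n\ell^{-\alpha}/K_0.
\]
The $u_j$ are independent with density $\cos^2(\pi u/2)$ on $[-1,1]$, the usual prior in van Trees arguments \citep{gill1995}. If $K_0$ is large enough and $|\tau|\le M_n$, every such law belongs to $\mathcal P_n$. We compare the mixtures over $u$ at $\tau=0$ and at $\tau=t=z\sigma_n/\sqrt n$, for a fixed $z>0$. In both cases considered, $t=o(a)$ and so $t\le M_n$ for large $n$.

Changing $\tau$ from $0$ to $t$ raises the conditional mean of $Y_T$ by $t/2$ for treated units and lowers it by $t/2$ for controls. Condition on all $(G_i,X_i)$. Call a unit isolated if no $\chi_j$ is positive at both its covariate and that of another unit. A given unit is isolated with probability at least $1-Kn/\ell^d$.

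Fix $\epsilon\in(0,1]$. Under $\tau=t$, write $u_j=u_j'+v_j$. Here $v_j=-\epsilon t/(2a)$ if $\chi_j$ is positive at an isolated treated unit, $v_j=\epsilon t/(2a)$ if it is positive at an isolated control, and $v_j=0$ otherwise. Compare the joint law of $u$ and the data under $\tau=0$ with that of $u'$ and the data under $\tau=t$.

At most $2^dn$ of the $v_j$ are nonzero, and the affinity between the prior and its shift by $v_j$ is at least $1-\pi^2v_j^2/8$. At equal values of $u$ and $u'$, the mean of $Y_T$ differs by $(1-\epsilon)t/2$ for an isolated unit and by $t/2$ for any other unit. A difference $\mu$ contributes the factor $\exp\{-\mu^2/(8\sigma_n^2)\}$ to the affinity. Now use $(1-\epsilon)^2\le1-\epsilon$, and average over the $(G_i,X_i)$ by Jensen's inequality. For large $n$, the affinity of the two mixtures is at least
\begin{equation}\label{eq:aff}
\exp\Big[-\frac{z^2}{32}\Big\{1-\epsilon\Big(1-\frac{Kn}{\ell^d}\Big)+\frac{K\epsilon^2\sigma_n^2}{a^2}\Big\}\Big].
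\end{equation}

Suppose $x_n\ge c$. Take $\ell^d\asymp n$ with $Kn/\ell^d\le1/2$, so that $\sigma_n/a$ is bounded. For a small fixed $\epsilon$, the expression in braces is at most $1-\epsilon/4$. With $z=2$, the affinity is then at least $e^{-(1-\epsilon/4)/8}>e^{-1/8}$. If $\widetilde\tau$ had the oracle limit, $\widetilde\tau/t$ would converge to $N(0,1)$ and $N(1,1)$ under the two mixtures. These laws have affinity $e^{-1/8}$, a contradiction.

Suppose $x_n\to\infty$. Take $\epsilon=1$, and let $\ell^d/n\to\infty$ slowly enough that $a/\sigma_n\to\infty$. Then \eqref{eq:aff} tends to one for every fixed $z$. The values $0$ and $z\sigma_n/\sqrt n$ of $\tau$ are therefore asymptotically indistinguishable for every $z$, which rules out an error that is uniformly $O_p(\sigma_n/\sqrt n)$.

\paragraph{Second construction: correlated trends and weights.}
This adapts the mixture argument of \citet{robins2009}. Let $\chi$ now be smooth with compact support in $(0,1)^d$, with $|\chi|\le1$, $\int\chi=0$, and $\int\chi^2=c_1>0$. For independent random signs $\zeta_j$, let $\chi_\zeta(x)=\sum_j\zeta_j\chi(\ell x-j)$.

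Controls have uniform covariates. Treated units have covariate density $1+b\chi_\zeta$ and outcomes $Y_t(1)\equiv0$. Take
\[
f=\pm a\chi_\zeta,\qquad a=M_n\ell^{-\alpha}/K_0,\qquad 0<b\le\ell^{-\beta}/K_0.
\]
Then $r_k=1+b\chi_\zeta$ and $\tau=\mp c_1ab$ for every $\zeta$. In both cases considered, $a=o(\sigma_n)$ and $b\to0$. Hence $\PP\varphi^2/\sigma_n^2\to2$ and $\PP\varphi^4/\sigma_n^4\to24$ uniformly, and the laws belong to $\mathcal P_n$ for large $n$.

Let $\bar P_\pm$ be the two mixtures over $\zeta$. Condition on the group of every unit and on the cube of side $1/\ell$ that contains its covariate. The law of these labels depends on neither $\zeta$ nor the sign of $f$. Given the labels, the cubes are independent.

Consider a cube with $n_0$ controls and $n_1$ treated units. Let $F_\pm$ be the laws of its control data for the two signs of the trend, and let $F_\pm'$ be the laws of its treated data for the two values of $\zeta_j$. The two mixtures in this cube are
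\[
\tfrac12(F_+\otimes F_+'+F_-\otimes F_-')\qquad\text{and}\qquad\tfrac12(F_-\otimes F_+'+F_+\otimes F_-').
\]
Their difference is $\frac12(F_+-F_-)\otimes(F_+'-F_-')$, and their sum is $\frac12(F_++F_-)\otimes(F_+'+F_-')$. Their squared Hellinger distance is therefore at most
\[
\tfrac12V(F_+,F_-)V(F_+',F_-')\le2H^2(F_+,F_-)H^2(F_+',F_-')\le2\cdot\frac{n_0a^2}{\sigma_n^2}\cdot2n_1b^2.
\]
The sum of $n_0n_1$ over cubes has mean at most $n^2/(4\ell^d)$. With $z=\sqrt n\,ab/\sigma_n$, we conclude that
\begin{equation}\label{eq:tv}
\mathrm{TV}(\bar P_+,\bar P_-)\le z\sqrt{n/\ell^d}.
\end{equation}

Suppose $x_n\to0$ and $y_n\ge c$. Take $\ell^d\asymp n$ with $\sqrt{n/\ell^d}\le c_1/4$. We can choose $b$ so that $z$ equals a fixed number in $(0,1]$. The oracle limit would give
\[
\bar P_+(\widetilde\tau<0)-\bar P_-(\widetilde\tau<0)\to2\Phi(c_1z/\sqrt2)-1\ge c_1z/3,
\]
where $\Phi$ is the standard normal distribution function. This contradicts \eqref{eq:tv}.

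Suppose $x_n=O(1)$ and $y_n\to\infty$. Let $\ell^d/n\to\infty$ slowly enough that any fixed $z$ is eventually feasible. Then \eqref{eq:tv} tends to zero, while the two values of $\tau$ differ by $2c_1z\sigma_n/\sqrt n$. Since $z$ is arbitrary, (iii) follows. \qed

\subsection{Proof of Theorem \ref{thm4}}

For (i), the condition on $p$ gives $p/n\to0$ and $Me^{-\eta n/(12p)}\le M/(nT)=O(s_n/n)$. Hence $R_n=o(s_n/\sqrt n)$, and Theorem \ref{thm2} applies.

For (ii), we use priors with matching moments, as in \citet{wu2016}. Let $G$ equal $1$ or $\infty$ with probability $1/2$ each. Given $G$, let the covariates $X_k\in\{1,\ldots,p\}$ be independent over $k$. They are uniform in the treated group. In the control group, $X_k=1$ has probability $q_k\in[1/(2p),1/p]$, and the other values are equally likely. Set $Y_0=0$, $Y_t(1)\equiv0$, and
\[
\Delta Y_k(\infty)=\zeta_kI(X_k=1)+\varepsilon_k,
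\]
with $\zeta_k\in\{-1,1\}$ and independent standard normal $\varepsilon_k$. Let $\mathcal Q_n$ consist of these laws.

Use $\omega_k=1$, zero offsets, and $\sqrt p$ times the $p$ indicators as features. Both working models are then correct, the eigenvalues of $\Sigma_k$ lie in $[1/4,1]$, and $P(G>k\mid X_k)\ge1/3$. Clearly $M\le T$ and $\sigma\le\sqrt T$. Given $G$, the variable $\varphi$ is a sum of $T$ independent centered terms with bounded fourth moments, whose variances are bounded below for controls. So $s_n\asymp\sqrt T$ and $\PP\varphi^4=O(T^2)$. The target is $\tau=-p^{-1}\sum_k\zeta_k$.

Let $L=\lfloor\log T/(8\log8)\rfloor$. For $l=0,\ldots,L$, let $x_l=(L+l)/(2pL)$, and let $\pi_l$ be probabilities proportional to $\binom Ll/(L+l)$. An $L$th difference annihilates polynomials of lower degree, so
\begin{equation}\label{eq:match}
\sum_l(-1)^l\pi_lx_l^j=0\qquad(1\le j\le L).
\end{equation}
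On the other hand,
\[
\sum_l\frac{(-1)^l\binom Ll}{L+l}=\int_0^1x^{L-1}(1-x)^L\,dx=\frac1{L\binom{2L}L}\ge\frac{4^{-L}}L,
\qquad \sum_l\frac{\binom Ll}{L+l}\le\frac{2^L}L.
\]
Hence $\sum_l(-1)^l\pi_l\ge8^{-L}\ge T^{-1/8}$.

Define two priors by drawing $l_1,\ldots,l_T$ independently from $\pi$ and setting $q_k=x_{l_k}$ and $\zeta_k=\pm(-1)^{l_k}$. The two prior means of $\tau$ have opposite signs and absolute value at least $T^{7/8}/p$. The prior standard deviations are at most $\sqrt T/p$. If $K_1\ge8$, then $p\le n\le T^{1/8}$. So, with prior probability tending to one, $\tau\le-T^{3/4}/2$ under one prior and $\tau\ge T^{3/4}/2$ under the other.

It remains to compare the two mixtures. Condition on the groups, with $n_0\le n$ controls. The periods are then independent. In one period, suppose that a specified set of $s$ controls has $X_k=1$, with outcome changes $y_1,\ldots,y_s$. Apart from a common factor, the two mixture densities differ by
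\[
\Big\{\sum_l(-1)^l\pi_lx_l^s(1-x_l)^{n_0-s}\Big\}\Big\{\prod_{i=1}^s\Phi'(y_i-1)-\prod_{i=1}^s\Phi'(y_i+1)\Big\}.
\]
This vanishes for $s=0$. For $s\ge1$, expand the first factor in powers of $x_l$. By \eqref{eq:match}, only powers $j>L$ remain. Since $\sum_s\binom{n_0}s\binom{n_0-s}{j-s}=2^j\binom{n_0}j$ and $x_l\le1/p$, the total variation in one period is at most
\[
\sum_{j>L}\binom{n_0}j\Big(\frac2p\Big)^j\le\sum_{j>L}\Big(\frac{2en}{pj}\Big)^j.
\]
For a large enough $K_1$, we have $2en/\{p(L+1)\}\le8^{-16}$. The sum is then at most $2\cdot8^{-16(L+1)}\le2T^{-2}$. Over all periods, the total variation is at most $2/T$. Thus any test between the two priors, in particular the sign of $\widetilde\tau$, has error probabilities that sum to at least $1-2/T$. This proves (ii). \qed

\end{document}
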